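# Average Case Analysis beyond Quadratics and the $t^{-4}$ Barrier

Claude

*Autonomous unpublished manuscript*

## Abstract

On random quadratic problems whose spectral density is of order $s^\xi$ near zero, the optimal average case rate is $t^{-2(\xi+2)}$. [Cun21] conjectured that average case rates extend, at least locally, to general convex functions. We determine the optimal average case rate for smooth convex functions, for every spectral law $\mu$ whose support contains zero. If no Hessian has more small eigenvalues than $\mu$ allows and the initial error is Gaussian, the optimal function value error after $t$ queries is of order

$$\frac{L^2R^2}{t^4}\int\frac{d\mu(s)}{s+L/t^2}.$$

One oblivious method attains this for every $\mu$. The lower bound holds for all randomized algorithms, even with access to higher derivatives. The quadratic rate therefore extends exactly when $\xi<0$, which includes the Marchenko–Pastur law, and for $\xi>0$ the optimal rate is $t^{-4}$. We also show that gradient descent, Nesterov's method and the Generalized Chebyshev method lose their average case advantage beyond quadratics, and that symmetry about the minimizer restores the quadratic rate for every $\xi$.

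## 1 Introduction

In the worst case, a smooth convex function can be minimized at rate $t^{-2}$ and no faster [Nes03]. Average case analysis explains why typical problems are easier. Its rates rest on an identity between first order methods and polynomials, which holds only for quadratic objectives.

[PS20] expressed the expected error on a random quadratic as an integral against the spectral law of the Hessian. [Paq+20] proved that the error concentrates around this integral in high dimension.

[Cun21], later published in part as [Cun+22], showed that the behaviour of this law at the edges of its support decides the rate. For a density of order $s^\xi$ near zero, the best oblivious rate is $t^{-2(\xi+2)}$, and the Generalized Chebyshev Method (GCM) attains it. [VY24] gave tight rates for quadratics under a one-sided tail bound, in a line of work going back to [Bra87]. [Cun21] names non-quadratic objectives as the main open direction and conjectures local average case rates for them.

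Beyond quadratics, [CCM21; BD24] describe the high dimensional trajectories of first order methods on particular random models. [CC26] develops a smoothed analysis in which a random quadratic is added to the objective. To our knowledge, it was not known whether a spectral tail condition gives any polynomial improvement on $t^{-2}$ for general convex functions.

We answer this question with matching upper and lower bounds. We keep the two ingredients of the quadratic theory, a random initial error and a bound on the fraction of small eigenvalues. The Hessian is otherwise free to vary from point to point. Our results are the following.

- The optimal rate is given by the **Stieltjes transform** of the spectral law. This holds for the distance to the solution, the function value and the gradient norm (Theorems 5.1 and 5.2).
- For $\xi<0$ the quadratic rate holds globally, even if the spectral condition is assumed only near the minimum. For $\xi\ge0$ no algorithm attains it (Corollary 5.3).
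- The usual momentum methods, including the GCM, are suboptimal for every $\xi$ (Theorem 5.4).
- For functions symmetric about their minimizer, the quadratic rate is attainable for every $\xi$ (Theorem 5.5).

Several of our tools are borrowed. Bounding the risk of an estimator by its divergence, through Stein's identity [Ste81], is familiar in statistics [MW00]; see [OH16] for related risk bounds on proximal maps. Our optimal method is the AdaptReg scheme of [AH16] with a particular schedule, so only its analysis is new. The lower bound uses the smoothed maximum of [GN15] and random hidden directions as in [WS17; DG20]. Its new part is a construction that stays hard although the initial error is isotropic and almost all Hessian eigenvalues may be large.

**Organization** Section 2 introduces the object that replaces the residual polynomial. Section 3 defines the random problems. Section 4 describes the methods and Section 5 states the rates. The proofs are in the appendices.

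## 2 Proximal Abstraction

Let $f:\mathbb R^d\to\mathbb R$ be convex with $L$-Lipschitz gradient. Let $x^\star$ be a minimizer and $f^\star=f(x^\star)$. The Hessian of $f$ exists almost everywhere and has its spectrum in $[0,L]$. As in [Cun21], we use three metrics:

$$\mathrm{err}_0(x)=\|x-x^\star\|^2,\qquad \mathrm{err}_1(x)=f(x)-f^\star,\qquad \mathrm{err}_2(x)=\|\nabla f(x)\|^2 .$$

Our upper bounds use *oblivious first order methods*. Their queries and outputs have the form

$$x_k=x_0-\sum_{j<k}h_{k,j}\nabla f(x_j),\tag{1}$$

with coefficients fixed in advance.

Our main lower bound covers all *local algorithms*. Such an algorithm receives $x_0$ and a random seed, and adaptively queries arbitrary points. The answer at $y$ can be any measurable information that is the same for two functions that agree near $y$. Values, gradients and Hessians are examples.

In place of the residual polynomial we use the proximal map

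$$p_\lambda(x)=\operatorname*{argmin}_u\Big\{f(u)+\frac\lambda2\|u-x\|^2\Big\},\qquad\lambda>0 .$$

Its Jacobian is a function of a single Hessian, even when $f$ is not quadratic.

**Proposition 2.1.** *The map $p_\lambda$ is a $1$-Lipschitz bijection with Lipschitz inverse, and $f(p_\lambda(x))-f^\star\le\frac\lambda2\|x-x^\star\|^2$. For almost every $x$,*

$$Dp_\lambda(x)=\lambda\big(\nabla^2f(p_\lambda(x))+\lambda I\big)^{-1}.$$

## 3 Average-Case Analysis

For a symmetric matrix $H$, let $\mu_H$ be its empirical spectral distribution. Fix a probability measure $\mu$ on $[0,L]$, a radius $R>0$ and a level $\Delta\in(0,\infty]$.

**Assumption 1.** *The pair $(f,x^\star)$ may be random. The initial error $e=x_0-x^\star$ is independent of it and has law $\mathcal N(0,\frac{R^2}dI)$. Almost surely, for almost every $x$ and all $s\ge0$,*

$$\mu_{\nabla^2f(x)}([0,s])\le\mu([0,s])+\frac{f(x)-f^\star}{\Delta}.\tag{2}$$

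For $\Delta=\infty$, this says that no Hessian has more small eigenvalues than $\mu$. For finite $\Delta$ the condition is local, since it is vacuous where $f-f^\star\ge\Delta$. It places no restriction on eigenvectors and does not ask the Hessian to be continuous. We write $K=1+4LR^2/\Delta$.

The rates are expressed through the normalized Stieltjes transform

$$S_\mu(\lambda)=\int\frac{\lambda}{s+\lambda}\,d\mu(s).$$

It is nondecreasing, and

$$S_\mu(\kappa\lambda)\le\kappa S_\mu(\lambda)\quad(\kappa\ge1),\qquad S_\mu(\lambda)\ge\frac\lambda{2L}\quad(\lambda\le L).\tag{3}$$

The next result takes the role of the integral formulas of [PS20]. Let

$$\Psi_\lambda(u)=f(u)-f^\star+\frac\lambda2\|u-x^\star\|^2,\qquad W_\lambda(v)=\sup_u\big\{\lambda\langle v,u-x^\star\rangle-\Psi_\lambda(u)\big\}.$$

**Theorem 3.1.** *Under Assumption 1, for $0<\lambda\le L$,*

$$\mathbb E\big[f(p_\lambda(x_0))-f^\star+\lambda\|p_\lambda(x_0)-x^\star\|^2\big]\le KR^2\lambda S_\mu(\lambda),\tag{4}$$

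$$\mathbb E\,W_\lambda(\pm2e)\le2KR^2\lambda S_\mu(\lambda).\tag{5}$$

Inequality (4) suggests the rate, because the problem defining $p_\lambda$ has condition number of order $t^2$ when $\lambda=L/t^2$. Inequality (5) lets us solve that problem inexactly without losing a logarithm.

## 4 Optimization methods

### 4.1 Accelerated gradient methods

We use three known guarantees, each for an oblivious method that starts at $u$ and returns $u'$ after $N$ gradients.

- If $\varphi$ is smooth and strongly convex with condition number $\kappa$, Nesterov's constant momentum method gives $\varphi(u')-\min\varphi\le2e^{-N/\sqrt\kappa}(\varphi(u)-\min\varphi)$ [Nes03, Section 2.2].
- Nesterov's method for convex functions gives $f(u')-f^\star\le4L\|u-x^\star\|^2/N^2$ [Nes03, Section 2.2].
- OGM-G gives $\|\nabla f(u')\|^2\le4L(f(u)-f^\star)/(N+1)^2$ [KF21, Theorem 6.1].

### 4.2 Anchored and moving anchor methods

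Let $\lambda_k=L4^{-k}$. The **anchored method** starts from $u_{-1}=x_0$. At stage $k=0,1,\dots$ it obtains $u_k$ from $u_{k-1}$ by $8\cdot2^k$ constant momentum steps on

$$\varphi_k(u)=f(u)+\frac{\lambda_k}2\|u-x_0\|^2 .$$

Its output $x_t$ after $t$ gradients is the last $u_k$ computed. It needs only $L$ and can be stopped at any time.

The **moving anchor method** is an inexact form of iterated Tikhonov regularization [HG98]. Given a budget $t\ge192$, let $J$ be the largest integer with $96\cdot2^J\le t$, and set $u_0=x_0$. For $i=1,\dots,J$, it obtains $u_i$ from $u_{i-1}$ by $8\cdot2^i(J-i+1)^2$ constant momentum steps on $f+\frac{\lambda_i}2\|\cdot-u_{i-1}\|^2$. It returns $u_J$, or $x_0$ if $t<192$. Since $\sum_{j\ge1}j^22^{-j}=6$, it uses at most $t$ gradients.

Both methods have the form (1).

## 5 Robust Average Case Rates

For $l\in\{0,1,2\}$ and $t\ge1$, set

$$r_l(t)=R^2\Big(\frac L{t^2}\Big)^lS_\mu\Big(\frac L{t^2}\Big),\qquad w=\mu([0,L/2]).$$

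Below, $c$ and $C$ are positive universal constants.

**Theorem 5.1.** *Under Assumption 1, in every dimension and for every $t\ge1$, the anchored method satisfies*

$$\mathbb E\,\mathrm{err}_l(x_t)\le CK\,r_l(t),\qquad l=0,1 .$$

*If the second half of the budget is spent on OGM-G, the same bound holds for $l=2$.*

**Theorem 5.2.** *Suppose $0\in\operatorname{supp}\mu$. For every $t\ge1$ and $R>0$ there are a dimension and a random problem satisfying Assumption 1 with $\Delta=\infty$, with the following property. The output $\hat x$ of any local algorithm that makes $t$ queries satisfies*

$$\mathbb E\,\mathrm{err}_l(\hat x)\ge c\,w\,r_l(t),\qquad l=0,1,2 .$$

*This holds even if the algorithm knows the law of the problem.*

The factor $w$ is positive and does not depend on $t$. Let $\mathcal E_l(t)$ be the smallest expected error that a local algorithm can guarantee with $t$ queries, over all dimensions and all problems satisfying Assumption 1. The two theorems give $\mathcal E_l(t)=\Theta(r_l(t))$.

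For power law tails, we evaluate $r_l$ from $S_\mu(\lambda)=\int_0^\infty\lambda(s+\lambda)^{-2}\mu([0,s])\,ds$.

**Corollary 5.3.** *Let $\xi>-1$ and $\mu([0,s])=\Theta(s^{\xi+1})$ near zero. As $t\to\infty$,*

$$\mathcal E_1(t)=\begin{cases}\Theta(t^{-2(\xi+2)})&\text{if }\xi<0,\\ \Theta(t^{-4}\log t)&\text{if }\xi=0,\\ \Theta(t^{-4})&\text{if }\xi>0.\end{cases}$$

*Moreover $\mathcal E_0(t)=\Theta(t^2\mathcal E_1(t))$ and $\mathcal E_2(t)=\Theta(t^{-2}\mathcal E_1(t))$.*

**Remark 1.** By (3), the $t^{-4}$ barrier remains however thin the tail of $\mu$ is. On quadratics, Tikhonov regularization is known to saturate, and other methods avoid the saturation [EHN96]. On general convex functions, Theorem 5.2 shows that no method avoids it.

**Example 1** (Regression with a square design). Let $f(x)=\frac1d\sum_{i=1}^d\ell(\langle g_i,x-x^\star\rangle)$ with independent $g_i\sim\mathcal N(0,I)$. Assume that $\ell$ is convex and $1$-smooth, that $\ell(0)=\ell'(0)=0$, and that $\ell''\ge m>0$ on $(-1,1)$. The Huber and log-cosh losses qualify.

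At most $2df(x)/m$ residuals lie outside $(-1,1)$. Hence $\nabla^2f(x)$ dominates $mH$, where $H=\frac1d\sum g_ig_i^\top$, up to a matrix of that rank. Conditionally on the design, (2) therefore holds with $\mu=\mu_{mH}$ and $\Delta=m/2$.

As $d\to\infty$, $\|H\|\to4$, so we may take $L=5$. The Marchenko–Pastur theorem gives $S_\mu(\lambda)\to\frac12(\sqrt{z^2+4z}-z)\le\sqrt z$, where $z=\lambda/m$. In this limit the anchored method has error $O(t^{-3})$, the optimal rate found in [Cun21] for least squares.

We next consider the methods analysed in [Cun21]. Call a method (1) *monotone* if $0\le h_{k,j}\le h_{k+1,j}$, so that it never reduces the weight of a past gradient.

**Theorem 5.4.** *Suppose $0\in\operatorname{supp}\mu$. Fix a monotone method and $t\ge1$, and let $\Lambda=\max\{1/L,\sum_jh_{t,j}\}$. There is a function satisfying (2) with $\Delta=\infty$ such that, for every $R>0$,*

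$$\mathbb E[f(x_t)-f^\star]\ge c\,w\,(Lh_{1,0})^2R^2/\Lambda .$$

*This gives $\Omega(t^{-1})$ for gradient descent with step $1/L$. It gives $\Omega(t^{-2})$ for Nesterov's method and for the GCM with any fixed $\alpha,\beta>-1$.*

The proof shows what changes beyond quadratics. An isotropic error has almost no component along any fixed flat direction. A nonlinear gradient can, however, push the iterate along such a direction by an amount proportional to the *norm* of the error. This bias is absent for quadratics, and symmetry is enough to remove it.

**Theorem 5.5.** *Let Assumption 1 hold with $\Delta=\infty$ and $\mu([0,s])\le C_0(s/L)^{\xi+1}$, where $\xi>-1$. Suppose $f(x^\star+v)=f(x^\star-v)$ for all $v$. Then the moving anchor method satisfies*

$$\mathbb E[f(x_t)-f^\star]\le C_{\xi,C_0}\,LR^2\,t^{-2(\xi+2)} .$$

Quadratics are symmetric, so by [Cun21, Theorem 8] this rate is optimal among oblivious methods.

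## 6 Conclusion

The spectral tail determines the average case complexity of smooth convex minimization, with a transition at $\xi=0$ that does not occur for quadratics.

| Tail | Quadratic [Cun21] | Symmetric convex | General convex |
|---|---|---|---|
| $-1<\xi<0$ | $t^{-2(\xi+2)}$ | $t^{-2(\xi+2)}$ | $t^{-2(\xi+2)}$ |
| $\xi=0$ | $t^{-4}$ | $t^{-4}$ | $t^{-4}\log t$ |
| $\xi>0$ | $t^{-2(\xi+2)}$ | $t^{-2(\xi+2)}$ | $t^{-4}$ |

Table 1: Optimal function value rates. Optimality is among oblivious methods for the first two classes and among all local algorithms for the third.

Our upper bounds use a Gaussian initial error, whereas the quadratic formulas need only its covariance. As usual in oracle complexity, our hard instances depend on $t$ and have large dimension. We do not know whether a uniform Lipschitz bound on the Hessian would move the barrier.

## A Proofs of Sections 2 and 3

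**Proof of Proposition 2.1.** The map $p_\lambda$ is the inverse of $u\mapsto u+\nabla f(u)/\lambda$, which is Lipschitz and $1$-strongly monotone. So $p_\lambda$ is $1$-Lipschitz, and the preimage of a null set under $p_\lambda$ is null. By Rademacher's theorem we may differentiate $p_\lambda(x)+\nabla f(p_\lambda(x))/\lambda=x$ at almost every $x$, which gives the Jacobian. The inequality follows by comparing $p_\lambda(x)$ with $u=x^\star$ in the definition. □

**Proof of Theorem 3.1.** Condition on $(f,x^\star)$. For an integer $m\ge1$, let $\phi(s)=(\lambda/(s+\lambda))^m$. Every probability measure $\nu$ on $[0,\infty)$ satisfies $\int\phi\,d\nu=\int_0^\infty-\phi'(s)\,\nu([0,s])\,ds$, and $-\phi'$ is a probability density. Hence (2) and Proposition 2.1 give, for almost every $x$,

$$\frac1d\operatorname{tr}\big[Dp_\lambda(x)^m\big]\le\int\Big(\frac\lambda{s+\lambda}\Big)^md\mu(s)+\frac{\lambda\|x-x^\star\|^2}{2\Delta}.\tag{6}$$

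Stein's identity states that $\mathbb E\langle e,V(e)\rangle=\frac{R^2}d\mathbb E\operatorname{div}V(e)$ for Lipschitz $V$. Apply it to $V(e)=p_\lambda(x^\star+re)-x^\star$ with $0<r\le2$. By (6) with $m=1$ and by (3),

$$\mathbb E\langle e,p_\lambda(x^\star+re)-x^\star\rangle\le rR^2\Big(S_\mu(\lambda)+\frac{2\lambda R^2}\Delta\Big)\le rKR^2S_\mu(\lambda).\tag{7}$$

Let $p=p_\lambda(x_0)$, so that $\nabla f(p)=\lambda(x_0-p)$. By convexity,

$$f(p)-f^\star\le\langle\nabla f(p),p-x^\star\rangle=\lambda\langle e,p-x^\star\rangle-\lambda\|p-x^\star\|^2 .$$

Together with (7) for $r=1$, this proves (4).

The supremum defining $W_\lambda(v)$ is attained only at $p_\lambda(x^\star+v)$. Therefore $\nabla W_\lambda(v)=\lambda(p_\lambda(x^\star+v)-x^\star)$. Since $W_\lambda(0)=0$, integrating (7) over $r\in(0,2]$ proves (5) for $2e$. The vector $-e$ has the same law as $e$. □

## B Proofs of the upper bounds of Section 5

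**Proof of Theorem 5.1.** Let $\Phi_k=KR^2\lambda_kS_\mu(\lambda_k)$. We show by induction that

$$\mathbb E\,\Psi_{\lambda_k}(u_k)\le4\Phi_k.\tag{8}$$

Fix $k$, and write $\Psi=\Psi_{\lambda_k}$ and $W^\pm=W_{\lambda_k}(\pm2e)$. Set

$$D(u)=\varphi_k(u)-\varphi_k(x^\star)=\Psi(u)-\lambda_k\langle e,u-x^\star\rangle .$$

By definition, $\pm2\lambda_k\langle e,u-x^\star\rangle\le\Psi(u)+W^\pm$ for every $u$. Hence

$$\Psi-W^+\le2D\le3\Psi+W^-,\qquad-W^+\le2\min D\le0 .$$

The condition number of $\varphi_k$ is $4^k+1\le2\cdot4^k$. Stage $k$ thus multiplies $D-\min D$ by at most $2e^{-8/\sqrt2}\le1/100$. It follows that

$$\Psi(u_k)\le2\big(D(u_k)-\min D\big)+W^+\le\frac{3\Psi(u_{k-1})+W^-+W^+}{100}+W^+ .$$

We also have $\mathbb E\Psi(u_{k-1})\le64\Phi_k$. For $k=0$ this holds because $\mathbb E\Psi_L(x_0)\le LR^2\le2\Phi_0$. For $k\ge1$ it follows from $\Psi\le\Psi_{\lambda_{k-1}}$, the induction hypothesis, and $\Phi_{k-1}\le16\Phi_k$. Now (5) gives $\mathbb E\Psi(u_k)\le(1.96+2)\Phi_k$, which proves (8).

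If stage $k$ is the last one completed at time $t$, then $t<32\cdot2^k$, so $\lambda_k\le2^{10}L/t^2$. The bounds for $l=0,1$ follow from (8) and (3). For $t<8$ the output is $x_0$, and they follow from (3) alone. For $l=2$, combine the bound for $l=1$ at time $\lfloor t/2\rfloor$ with the guarantee of OGM-G. □

**Proof of Theorem 5.5.** Condition on $(f,x^\star)$ and let $a=\xi+1$. In this proof $C$ may depend on $\xi$ and $C_0$.

*Exact iterates.* Let $y_0=x_0$ and $y_i=p_{\lambda_i}(y_{i-1})$. Fix an integer $m>a/2$. By (6) and the tail bound, almost everywhere

$$\frac1d\operatorname{tr}\big[(Dp_\lambda)^{2m}\big]\le C_0\int_0^\infty\frac{2m\lambda^{2m}(s/L)^a}{(s+\lambda)^{2m+1}}\,ds\le C(\lambda/L)^a .$$

The proximal maps are bi-Lipschitz, so the chain rule holds almost everywhere. The Jacobian $Dy_i$ with respect to $x_0$ is then a product of $i$ matrices of norm at most $1$. For $i\ge m$, apply Hölder's inequality for Schatten norms, $\|B_1\cdots B_m\|_{S_2}\le\prod_j\|B_j\|_{S_{2m}}$, to the factors from the last $m$ steps. This gives

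$$\tfrac1d\|Dy_i\|_{S_2}^2\le C4^{-ia}.$$

For $i<m$ this bound is immediate.

By symmetry, $y_i-x^\star$ is an odd function of $e$, so it has mean zero. The Gaussian Poincaré inequality yields

$$\|y_i-x^\star\|_{L^2}^2\le\frac{R^2}d\,\mathbb E\|Dy_i\|_{S_2}^2\le CR^24^{-ia}.\tag{9}$$

*Inexact iterates.* Define

$$G_i^2=\frac2{\lambda_i}\mathbb E[f(u_i)-f^\star],\qquad\eta_i=4^{-(J-i+1)^2},\qquad T_i=\sum_{k=1}^i\eta_kG_{k-1}.$$

Note that $G_0\le R$. The initial gap in the subproblem of stage $i$ is at most $f(u_{i-1})-f^\star$. The stage multiplies this gap by at most $2\exp(-8(J-i+1)^2/\sqrt2)\le\eta_i^2/4$. Since $\lambda_{i-1}=4\lambda_i$, the expected final gap is at most $\frac{\lambda_i}2\eta_i^2G_{i-1}^2$.

Strong convexity then gives $\|u_i-p_{\lambda_i}(u_{i-1})\|_{L^2}\le\eta_iG_{i-1}$. As proximal maps are $1$-Lipschitz, $\|u_i-y_i\|_{L^2}\le T_i$. Comparing with $u=x^\star$ in the subproblem and using (9),

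$$G_i\le\|u_{i-1}-x^\star\|_{L^2}+\eta_iG_{i-1}\le CR2^{-ia}+T_J .$$

The last bound also holds for $i=0$. Insert it in the definition of $T_J$ and use $\sum_i\eta_i\le1/3$:

$$T_J\le CR2^{-Ja}\sum_{j\ge1}4^{-j^2}2^{ja}+\frac{T_J}3 .$$

Thus $G_J\le CR2^{-Ja}$, and $\mathbb E[f(u_J)-f^\star]\le CLR^24^{-J(a+1)}$. Since $2^J>t/192$, the theorem follows. For $t<192$ it follows from smoothness. □

## C Proofs of the lower bounds of Section 5

### C.1 Normalization

By scaling, we take $L=R=1$. It suffices to prove Theorems 5.2 and 5.4 when $\operatorname{supp}\mu\subset[0,1/2]$.

Indeed, let $\mu'$ be $\mu$ conditioned on $[0,1/2]$, so that $S_{\mu'}\ge S_\mu$. Given a hard instance $\tilde f$ for $\mu'$ in dimension $d'$, put $d=\lceil d'/w\rceil$ and $f(x',x'')=\tilde f(x')+\frac12\|x''\|^2$. Since $d'/d\le w$, the function $f$ satisfies (2) for $\mu$.

The first block of the initial error has mean squared norm $d'/d\ge w/2$, and we take $\tilde f$ scaled to that radius. An algorithm for $f$ yields one for $\tilde f$ by simulating the second block, and none of the three errors increases. The lower bounds therefore lose at most a factor $w/2$.

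### C.2 The hard instance

Let $n=2t+2$, $\lambda=n^{-2}$ and $k=n^2(n+1)$. We will take $d$ large with $t$ and $\mu$ fixed. Write $\|u\|_B^2=\langle u,Bu\rangle$.

**The reference matrix.** Let $Q(p)=\min\{s:\mu([0,s])\ge p\}$ and $s_i=Q(\min\{1,(i+k)/d\})$. Let $A$ be diagonal, with $A_{ii}$ the smallest positive multiple of $\lambda$ that is at least $2s_i$. Then $\lambda I\preceq A\preceq I$, and $A$ has at most $n^2$ distinct eigenvalues.

Put $M=\frac1d\operatorname{tr}A^{-1}\in[1,1/\lambda]$. We have $A_{ii}\le2s_i+\lambda$, and $\frac1d\sum_i\frac\lambda{2s_i+\lambda}$ converges to $\int\frac{\lambda\,d\mu(s)}{2s+\lambda}\ge\frac12S_\mu(\lambda)$. So for large $d$,

$$\lambda M\ge S_\mu(\lambda)/3.\tag{10}$$

**Parameters.** Set

$$\rho^2=2^{-17}\lambda M,\quad b=\frac\rho{\sqrt n},\quad\gamma=\frac b{128n},\quad\delta=16\gamma,\quad\varepsilon=\gamma b,\quad\sigma=2^{-12}\lambda,\quad\zeta=\frac{2b}{\sqrt M}.$$

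Then $\varepsilon=\lambda\rho^2/128$ and $\zeta^2=2^{-15}\lambda/n$. Substitution gives

$$\gamma n\delta=\frac\varepsilon8,\qquad\sigma\rho^2=\frac\varepsilon{32},\qquad8(nb\zeta)^2=\frac\varepsilon{32},\qquad\frac{2\gamma^2\zeta^2}{\lambda\sigma}=\frac\varepsilon{512}.\tag{11}$$

**Hidden directions.** Let $\Sigma=A^{-1}/\operatorname{tr}A^{-1}$, so that $\operatorname{tr}\Sigma=1$ and $\|\Sigma\|\le1/(\lambda d)$. Draw $a_1,\dots,a_n$ independently from $\mathcal N(0,\Sigma)$ and let $Z$ be their span. Put

$$x^\star=b\sum_{j=1}^na_j,\qquad x_0=x^\star+e,$$

with $e\sim\mathcal N(0,I/d)$ independent of the $a_j$.

Let $\Omega_0$ be the event that $|\langle a_i,a_j\rangle-\mathbf 1_{i=j}|\le1/(4n)$ for all $i,j$. These inner products have variance at most $2\|\Sigma\|$, so $\mathbb P(\Omega_0)\to1$. On $\Omega_0$,

$$\|a_j\|\le2,\qquad\langle a_j,x^\star\rangle\ge\tfrac34b,\qquad\|x^\star\|^2\le2\rho^2.\tag{12}$$

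**The function.** Write $|\theta|=\sum_j\theta_j$. For $0\le i\le n$, let $\Theta_i$ be the set of $\theta\in\mathbb R_+^n$ with $|\theta|\le1$ and $\theta_j=0$ for $j>i$. Define

$$\Gamma(u,\theta)=\frac{2\,\|u-nb\sum_j\theta_ja_j\|_A^2}{2-|\theta|}+\frac\varepsilon{16}|\theta|,\qquad q_i(u)=\min_{\theta\in\Theta_i}\Gamma(u,\theta).$$

For $1\le i\le n$, define

$$c_i(u)=\gamma\max\Big\{3\|u\|-1,\ \max_{j\le i}\big(-\langle a_j,u\rangle-j\delta\big)\Big\},\qquad F_i(u)=q_i(u)+c_i(u)+\sigma\|u\|^2 .$$

Finally, with $D_Z(u)=\min_{z\in Z}\|u-z\|_A^2$, let

$$G(u)=-\frac\varepsilon2+D_Z(u)+\frac\sigma4\|u-x^\star\|^2,\qquad F=\max\{F_n,G\}.$$

The term $c_n$ reveals one direction per query. The term $q_n$ supplies the curvature that (2) requires, without revealing further directions. The piece $G$ places the minimizer exactly at $x^\star$.

The function $\Gamma$ is jointly convex, being quadratic-over-linear plus linear. Hence all these functions are convex. Also $q_0\ge\dots\ge q_n\ge D_Z$.

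Let $f_i(x)=\min_u\{F_i(u)+\frac12\|x-u\|^2\}$ be the Moreau envelope of $F_i$. We call the minimizing $u$ the proximal point of $F_i$ at $x$. On $\Omega_0$, let $f$ be the Moreau envelope of $F$. Outside $\Omega_0$, let $f(x)=\frac12\|x-x^\star\|^2$.

**Lemma C.1.** *For large $d$, the function $f$ is $1$-smooth and $(\sigma/3)$-strongly convex, has minimizer $x^\star$, and satisfies (2) with $\Delta=\infty$. On $\Omega_0$, $f^\star=-\varepsilon/2$.*

*Proof.* This is clear outside $\Omega_0$, so we work on $\Omega_0$.

Taking $\theta_j=1/n$ gives $q_n(x^\star)\le\varepsilon/16$. By (12) and $\rho\le2^{-8}$, we have $c_n(x^\star)\le-3\varepsilon/4$. By (11), $\sigma\|x^\star\|^2\le\varepsilon/16$. So $F_n(x^\star)<-\varepsilon/2=G(x^\star)=\min G$. Hence $F$, and therefore $f$, has minimum $-\varepsilon/2$ at $x^\star$. Since $F$ is $(\sigma/2)$-strongly convex, its envelope is $1$-smooth and strongly convex with modulus $\sigma/(2+\sigma)\ge\sigma/3$.

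Let $\alpha$ be an eigenvalue of $A$. Let $Y_\alpha=\ker(A-\alpha I)\cap Z^\perp$, assumed nonzero, and let $P$ be the orthogonal projector onto it. For $z\in Z$ we have $\|u-z\|_A^2=\|u-Pu-z\|_A^2+\alpha\|Pu\|^2$. Moreover, replacing $u$ by $u-Pu$ does not increase $c_n(u)$, $\|u\|$ or $\|u-x^\star\|$. Therefore

$$F(u)\ge F(u-Pu)+\alpha\|Pu\|^2.\tag{13}$$

An orthogonal map that fixes $Y_\alpha^\perp$ pointwise commutes with $A$ and fixes every $a_j$. So $F$ and $f$ are invariant under such maps.

Take a point $x$ where $\nabla^2f$ exists and $Px\ne0$; almost every point qualifies. By invariance, $P\nabla f(x)=\omega Px$ for some scalar $\omega$. Let $u=x-\nabla f(x)$. Then $\nabla f(x)\in\partial F(u)$ and $Pu=(1-\omega)Px$. Convexity and (13) give $\langle\nabla f(x),Pu\rangle\ge\alpha\|Pu\|^2$, that is, $\omega(1-\omega)\ge\alpha(1-\omega)^2$. Hence $\omega\ge\alpha/(1+\alpha)\ge\alpha/2$.

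Let $v\in Y_\alpha$ be orthogonal to $Px$, and let $O_\vartheta$ be the rotation by angle $\vartheta$ in the plane of $Px$ and $v$. Differentiating $\nabla f(O_\vartheta x)=O_\vartheta\nabla f(x)$ at $\vartheta=0$ gives $\nabla^2f(x)v=\omega v$.

Doing this for every $\alpha$, we obtain a subspace $V$ of codimension at most $n^2(n+1)=k$ on which

$$\langle v,\nabla^2f(x)v\rangle\ge\tfrac12\|v\|_A^2\ge\sum_is_iv_i^2 .$$

Let $\beta_1\le\dots\le\beta_d$ be the eigenvalues of $\nabla^2f(x)$. For $i\le d-k$, intersect $V$ with the span of the coordinates $i,\dots,d$. The Courant–Fischer theorem gives $\beta_{i+k}\ge s_i=Q((i+k)/d)$.

For large $d$ we also have $\beta_1\ge\sigma/3\ge Q(k/d)$, because $0\in\operatorname{supp}\mu$. Thus $\beta_i\ge Q(i/d)$ for all $i$, which implies (2). □

**Lemma C.2.** *Each $q_i$ is continuously differentiable. Suppose that $g=\nabla q_i(u)$ satisfies $|\langle a_j,g\rangle|\le2\zeta\|g\|_{A^{-1}}$ for all $j>i$. Then $q_i=q_{i+1}=\dots=q_n$ near $u$.*

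*Proof.* Let $\theta\in\Theta_i$ be optimal at $u$. The smooth function $\Gamma(\cdot,\theta)$ touches the convex function $q_i$ from above at $u$. So $q_i$ is differentiable at $u$, with

$$g=\frac{4A(u-nb\sum_j\theta_ja_j)}{2-|\theta|}.$$

A differentiable convex function has a continuous gradient.

For $j>i$, the hypothesis and (11) give

$$\partial_{\theta_j}\Gamma(u,\theta)=-nb\langle a_j,g\rangle+\tfrac18\|g\|_{A^{-1}}^2+\frac\varepsilon{16}\ge\frac\varepsilon{16}-8(nb\zeta)^2>0 .$$

This derivative depends on $u$ only through $g$. It therefore stays positive at nearby points, with their own optimal $\theta$.

Every element of $\Theta_n$ is an element of $\Theta_i$ plus a nonnegative vector supported on $j>i$. At these nearby points, the optimal $\theta\in\Theta_i$ thus satisfies the first order optimality condition over $\Theta_n$. Hence $q_n=q_i$ there. □

### C.3 Proof of Theorem 5.2

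We first bound the function value for an algorithm that makes $2t=n-2$ queries. We regard its output as query number $n-1$.

**An ideal run.** Run the algorithm, but answer its $i$-th query $y_i$ from $f_i$ instead of $f$. If necessary, extend the algorithm arbitrarily to inconsistent answers. Let $\mathcal G_i$ be the $\sigma$-field generated by the seed, $x_0$ and $a_1,\dots,a_i$. Then $y_i$ is $\mathcal G_{i-1}$-measurable.

Let $u_i$ be the proximal point of $F_i$ at $y_i$. Let $v_i$ be the proximal point of $q_{i-1}+\sigma\|\cdot\|^2$ at $y_i$. For $0\le i\le n-1$, the *test vectors of level $i$* are those among

$$u_i,\quad\nabla q_i(u_i),\quad v_{i+1},\quad\nabla q_i(v_{i+1})$$

that are defined. They are $\mathcal G_i$-measurable.

**What $x_0$ reveals.** The vector $x_0-b\sum_{j\le i}a_j=b\sum_{j>i}a_j+e$ is Gaussian with covariance $B_i=(n-i)b^2\Sigma+I/d$. Given $\mathcal G_i$, every $a_j$ with $j>i$ is therefore Gaussian with covariance at most $\Sigma$. All of them have the same conditional mean,

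$$m_i=b\Sigma B_i^{-1}\Big(x_0-b\sum_{j\le i}a_j\Big).$$

Let $\eta=\min\{\gamma/2,\zeta\}$. Since $M\ge1$, this is bounded below independently of $d$. Let $\Omega_1$ be the event that

$$|\langle a_j-m_i,z\rangle|\le\eta\|z\|\tag{14}$$

for every level $i$, every test vector $z$ of that level and every $j>i$. By Chebyshev's inequality, $\mathbb P(\Omega_1^c)\le4n^2/(\lambda d\eta^2)\to0$.

The vector $m_i$ is centred, with covariance $b^2\Sigma B_i^{-1}\Sigma\preceq b^2d\,\Sigma^2$. Hence

$$\mathbb E\|m_i\|_A^2\le b^2d\operatorname{tr}(A\Sigma^2)=\frac{b^2}M=\frac{\zeta^2}4 .$$

Also $m_i=\mathbb E[a_n\mid\mathcal G_i]$ is a martingale. By Doob's maximal inequality, the event $\Omega_2=\{\max_{i<n}\|m_i\|_A\le\zeta\}$ has probability at least $3/4$.

For large $d$, the event $\Omega=\Omega_0\cap\Omega_1\cap\Omega_2$ thus has probability at least $1/2$. On $\Omega$, since $A\preceq I$, each test vector $z$ of level $i$ satisfies

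$$|\langle a_j,z\rangle|\le2\zeta\|z\|_{A^{-1}}\qquad(j>i).\tag{15}$$

**The ideal run is the true run.** Work on $\Omega$ and fix $1\le i\le n-1$. We show in three steps that $F=F_i$ near $u_i$.

*Step 1: the term $q$.* By (15) and Lemma C.2, $q_n=q_i$ near $u_i$, and $q_i=q_{i-1}$ near $v_i$. So $v_i$ is also the proximal point of $q_i+\sigma\|\cdot\|^2$ at $y_i$.

The point $u_i$ is the proximal point of this same function at $y_i-h$, for some $h\in\partial c_i(u_i)$. Since $c_i$ is $3\gamma$-Lipschitz, $\|u_i-v_i\|\le3\gamma$.

*Step 2: the term $c$.* Let $j>i$. If $\|u_i\|>1$, then $-\langle a_j,u_i\rangle-j\delta<2\|u_i\|<3\|u_i\|-1$.

If $\|u_i\|\le1$, then $\|v_i\|\le2$. Apply (14) at level $i-1$ to $v_i$, once with $a_i$ and once with $a_j$. The common mean cancels, so

$$|\langle a_i-a_j,u_i\rangle|\le2\eta\|v_i\|+4\|u_i-v_i\|\le14\gamma<\delta .$$

Hence $-\langle a_j,u_i\rangle-j\delta<-\langle a_i,u_i\rangle-i\delta$. In both cases the pieces with $j>i$ are strictly inactive at $u_i$, so $c_n=c_i$ near $u_i$.

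*Step 3: the piece $G$.* By (15), $A\succeq\lambda I$ and (11),

$$\gamma|\langle a_n,u_i\rangle|\le\frac{2\gamma\zeta}{\sqrt\lambda}\|u_i\|\le\frac\sigma2\|u_i\|^2+\frac\varepsilon{512}.$$

Bound $c_n$ from below by its $n$-th affine piece, and use $q_n\ge D_Z$ and $\gamma n\delta=\varepsilon/8$. This gives

$$F_n(u_i)\ge D_Z(u_i)+\frac\sigma2\|u_i\|^2-\frac\varepsilon4.\tag{16}$$

On the other hand, (11) and (12) give

$$G(u_i)\le D_Z(u_i)+\frac\sigma2\|u_i\|^2-\frac\varepsilon2+\frac\varepsilon{32}<F_n(u_i).$$

We conclude that $F=F_i$ near $u_i$. Proximal points depend continuously on their argument, and local minimizers of convex functions are global. So $f=f_i$ near $y_i$. By induction on $i$, the ideal run coincides on $\Omega$ with the run on $f$.

**The three metrics.** On $\Omega$, (16) gives $f(y_{n-1})\ge F(u_{n-1})\ge-\varepsilon/4=f^\star+\varepsilon/4$. Using (10), $n\le4t$ and (3),

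$$\mathbb E[f(\hat x)-f^\star]\ge\frac\varepsilon8=2^{-27}\lambda^2M\ge2^{-29}\lambda S_\mu(\lambda)\ge2^{-37}r_1(t).\tag{17}$$

This holds for every algorithm with at most $2t$ queries, and proves the case $l=1$.

For $l=2$, strong convexity gives $\|\nabla f\|^2\ge\frac{2\sigma}3(f-f^\star)$, and $\sigma\ge2^{-16}t^{-2}$.

For $l=0$, take an algorithm with $t$ queries and output $\hat x$. Append $t$ steps of Nesterov's method started at $\hat x$. The resulting algorithm makes $2t$ queries and has expected error at most $4\,\mathbb E\|\hat x-x^\star\|^2/t^2$. Comparison with (17) completes the proof. □

### C.4 Proof of Theorem 5.4

We use the normalization of Section C.1. Write $x=(y,z)\in\mathbb R^{d-1}\times\mathbb R$, and let $\Pi$ be the projection onto the cone $\{\|y\|\le z\}$. With $\sigma=1/(4\Lambda)\le1/4$, define

$$f(x)=\tfrac14\|y\|^2+\tfrac\sigma2z^2+\tfrac14\|\Pi x\|^2 .$$

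The last term is convex with gradient $\frac12\Pi x$. So $f$ is $1$-smooth, has minimizer $0$, and satisfies $\nabla^2f\succeq\operatorname{diag}(\frac12,\dots,\frac12,\sigma)$. Thus (2) holds once $1/d\le\mu([0,\sigma])$. Since $f$ is positively homogeneous of degree two, the same function serves for every $R$.

Let $\pi_j$ be the last coordinate of $\frac12\Pi x_j$. The formula for projection onto this cone gives $\pi_j\ge\max\{0,(\|y_j\|+z_j)/4\}$. Put $U_k=\sum_{j<k}h_{k,j}\pi_j$. Monotonicity gives $0\le U_k\le U_t$ for $k\le t$, and $U_t\ge h_{1,0}\pi_0$. The last coordinates satisfy

$$z_k=z_0-U_k-\sigma\sum_{j<k}h_{k,j}z_j,\qquad\sigma\sum_{j<k}h_{k,j}\le\tfrac14 .$$

Hence $\max_{k\le t}|z_k|\le\frac43(|z_0|+U_t)$. Substituting this back,

$$|z_t|\ge\tfrac23U_t-\tfrac43|z_0|\ge\frac{h_{1,0}}6(\|y_0\|+z_0)-\tfrac43|z_0| .$$

As $d\to\infty$, $\|y_0\|\to1$ and $z_0\to0$ in probability. Since $f(x_t)\ge\sigma z_t^2/2$, we get $\mathbb Ef(x_t)\ge h_{1,0}^2/(300\Lambda)$ for large $d$.

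It remains to treat the three named methods.

- Gradient descent is monotone, with $h_{1,0}=1$ and $\Lambda=t$.
- For Nesterov's method, list its $t$ query points followed by its output. Its momentum coefficients lie in $[0,1]$, so this sequence is monotone, with $h_{1,0}\ge1$ and $\Lambda\le t(t+1)/2$.
- The GCM has the form $x_{k+1}=x_k+m_k(x_k-x_{k-1})-h_k\nabla f(x_k)$. Its residual polynomials $P_k$ are orthogonal for the weight $s^\beta(1-s)^\alpha$ on $[0,1]$. Their zeros are positive, so the three term recurrence gives $m_k\ge0$ and $h_k>0$. The method is therefore monotone. Applying (1) to a one-dimensional quadratic and using the Jacobi differential equation at $s=0$,

$$\sum_jh_{t,j}=-P_t'(0)=\frac{t(t+\alpha+\beta+1)}{\beta+1}.$$

So for the GCM, $\Lambda=O(t^2)$ and $h_{1,0}=(\alpha+\beta+2)/(\beta+1)>1$. □
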